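# Outlier-Robust Segmentation in Near-Linear Time, and the Slack It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares segmentation of $n$ samples into $K$ segments with $M$ outliers, the combinatorial problem behind the convex method of Katz and Crammer. For polynomially bounded integer data and fixed $\varepsilon$, we approximate the optimal cost within $1+\varepsilon$ in near-linear time, for all $K$ and $M$, when one of the two budgets is slightly exceeded. Allowing $(1+\varepsilon)M$ outliers, a randomized algorithm does so in any dimension $d$. It estimates the cost for every pair $(K,M)$ in one pass, with memory $d\cdot\mathrm{polylog}\,n$. Allowing instead eight extra segments closes the Lagrangian duality gap, and gives a deterministic algorithm in fixed dimension. If neither budget may be exceeded, any finite approximation factor is as hard as detecting a triangle in a graph on $\Theta(\sqrt n)$ vertices, even for scalar data.

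## 1 Introduction

A few corrupted samples can ruin a least-squares segmentation. A natural remedy is to optimize over the $K$ segments and a set of $M$ discarded samples together. Katz and Crammer (2014) start from this problem, and replace it by an $\ell_1$ relaxation and a greedy top-down procedure. They seek a fast method which controls $K$ and $M$ directly and explores the two-dimensional family of solutions, and they ask for one that works on-the-fly. Their link to the original optimum is proved only for $K=2$ and $M=0$. The later and earlier algorithms we know of with guarantees for this problem have time and memory that grow with the budgets (Sec. 3).

We remove this dependence and show what has to be conceded for it. The data are integers, and the cost is approximated within $1+\varepsilon$.

- **With $K$ segments and $(1+\varepsilon)M$ outliers**, near-linear time suffices in any dimension, for fixed $\varepsilon$. One randomized pass, with polylogarithmic memory per coordinate, estimates the cost for all $K$ and $M$ at once (Theorem 4). The algorithm thus evaluates segmentations whose boundaries and outliers it has no room to store.
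- **With $K+8$ segments and $M$ outliers**, the value of the convex Lagrangian relaxation is attained in any dimension. In fixed dimension this gives a deterministic near-linear algorithm (Theorem 8).
- **With $K$ segments and $M$ outliers**, a near-linear algorithm with any finite factor would detect triangles in dense graphs in near-quadratic time. Unconditionally, an exact outlier budget can force linear memory, even with a constant number of extra segments (Theorem 9).

**Notation:** The samples are $x_1,\dots,x_n\in\{0,\dots,U\}^d$, with $n$ and $U\ge1$ known in advance. We take $0<\varepsilon\le 1/2$ and $L=\lceil\log_2(2ndU/\varepsilon)\rceil$. A word has $O(L)$ bits. An interval of indices also stands for the multiset of its samples. Sizes, sums and unions of multisets count multiplicities.

## 2 Outlier-Robust Segmentation with Two Budgets

For a multiset $P$, a center $\mu$ and an integer $m\ge0$, let $T_\mu(P,m)$ be the sum of the numbers $\|x-\mu\|^2$, $x\in P$, after the $m$ largest are deleted. The problem is

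$$
\mathrm{OPT}(K,M)=\min\Big\{\sum_j T_{\mu_j}(I_j,m_j)\;:\;\sum_j m_j\le M\Big\},\tag{1}
$$

where the $I_j$ partition $\{1,\dots,n\}$ into at most $K$ intervals and $\mu_j\in\mathbb R^d$. Shrinking an interval cannot increase $T$. Hence the value is the same if the intervals need only *cover* the sequence.

### 2.1 Algorithms

#### Slack in the number of outliers

Let $q=\lceil1/\varepsilon\rceil$ and multiply the samples by $q$. Let $\mathcal C$ be the set of averages of $q$ samples, repetitions allowed. It has at most $n^q$ points, all integral, and it contains the samples. Let $R=2^{O(L)}$ be a power of two bounding their squared distances. The letter $\tau$ ranges over $\{1,2,4,\dots,R\}$.

Trimmed costs do not add up when multisets are joined, so we work with truncated costs, which do:

$$
D_t(x,y)=\min\{\|x-y\|^2,t\},\qquad F_t(P,\mu)=\sum_{x\in P}D_t(x,\mu),\qquad G_t(P)=\sum_{x\in P}F_t(P,x).
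$$

For multisets of samples, write $P\preceq_a Q$ if $|P|\le e^a|Q|$ and $F_t(P,\mu)\le e^aF_t(Q,\mu)$ for all $t>0$ and $\mu\in\mathcal C$. Write $P\approx_aQ$ if this holds in both directions. These relations are preserved by unions, and their parameters add under composition. A single such relation controls both the cost and the number of outliers.

**Lemma 1.** *If $P\preceq_{\varepsilon^2/16}Q$, then $T_\mu(P,\lfloor(1+\varepsilon)m\rfloor)\le(1+\varepsilon)T_\mu(Q,m)$ for all $\mu\in\mathcal C$ and all integers $m\ge0$.*

We store a multiset as a list of *items*, each a sample with an integer multiplicity.

**Lemma 2.** *Let $0<\rho\le1$ and let $c_0$ be a constant. A nonempty multiset $P$ of $O(n)$ samples can be compressed to $P'\approx_\rho P$ with $O(qL^2/\rho^2)$ items, with failure probability at most $2^{-c_0L}$. The time is $d$ times a polynomial in $L$, $q/\rho$ and the number of items of $P$.*

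The next lemma gives $O(L)$ numbers, the *potentials* $|\cdot|$ and $G_\tau$, which certify that lengthening a segment is harmless for every center and every outlier budget.

**Lemma 3.** *Let $\emptyset\ne A\subseteq A'$ be multisets of samples. If each potential of $A'$ is at most $1+\kappa$ times that of $A$, then $A'\preceq_{10\kappa}A$.*

We merge adjacent *blocks* of the sequence along a binary tree of height at most $H=\lceil\log_2n\rceil+1$. Set

$$
\delta=\varepsilon^2/(400H),\qquad \rho=\delta/(8H).
$$

Let $\mathcal G$ consist of $0$ and the positive integers with at most $\lceil\log_2(1/\delta)\rceil+1$ significant bits. Rounding an integer up to $\mathcal G$ multiplies it by at most $1+\delta$. The *summary* of a block $J$ has two parts.

- Some nonempty prefixes and suffixes of $J$ are its *portals*, and $J$ itself is a portal of both kinds. A portal $A$ is stored with a compressed multiset $\hat A$.
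- There is a *table* for each pair $(A,B)$, where $A$ is a prefix portal or empty and $B$ is a suffix portal or empty. An entry $(k,m,c)$ describes a cover of $J\setminus(A\cup B)$ by $k$ intervals, with about $m$ outliers and cost about $c$.

For a leaf $J=\{i\}$, the table holds $(1,0,0)$ if $A=B=\emptyset$, and $(0,0,0)$ otherwise.

> **Algorithm 1: merging adjacent blocks $J_1,J_2$ into $J$**
>
> 1. **Portals.** The candidate prefixes are the prefix portals of $J_1$, and the sets $J_1\cup A$ with $A$ a prefix portal of $J_2$. For the latter, compress $\hat J_1\cup\hat A$ by Lemma 2. Keep $J$ and scan the other candidates from longest to shortest. Discard $A$ if each potential of $\hat A'$ is at most $e^\delta$ times that of $\hat A$, where $A'$ is the last candidate kept. Treat suffixes symmetrically.
> 2. **Options.** A *bridge* $E$ is the union of a suffix portal of $J_1$ and a prefix portal of $J_2$. Let $\hat E$ be the union of their compressed multisets. Draw $\Theta(L(2/\varepsilon)^q)$ centers, each the average of $q$ independent uniform draws from $\hat E$. For each $m\in\mathcal G$, up to the first with $m\ge|\hat E|$, record the *option* $(E,\mu,m,c)$, where $\mu$ is the drawn center minimizing $c=T_\mu(\hat E,m)$.
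> 3. **Tables.** For each pair $(A,B)$, try each option, and also no option ($E=\emptyset$). The part of each $J_i$ inside $A\cup B\cup E$ specifies a table of $J_i$. Add one entry from each of these two tables in all ways, and add $(1,m,c)$ if an option is used. Round the last two coordinates up to $\mathcal G$. For each resulting pair of values, keep the smallest first coordinate.

The number of segments is never rounded. Errors in the other two quantities accumulate along the height of the tree, and not along the $K$ segments.

**Theorem 4.** *There is a randomized one-pass algorithm with memory $d\cdot\mathrm{poly}(L/\varepsilon)$ and total time $nd\,(1/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(L)$ whose output determines numbers $V(K,M)$ such that, with probability at least $1-1/n$,*

$$
\mathrm{OPT}\big(K,\lfloor(1+\varepsilon)M\rfloor\big)\le V(K,M)\le(1+\varepsilon)\,\mathrm{OPT}(K,M)\quad\text{for all }K\ge1,\ M\ge0 .
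$$

*With memory $K_0\,d\cdot\mathrm{poly}(L/\varepsilon)$ and the same time bound, it can also return, for any given $K\le K_0$ and $M$, the boundaries and centers of a solution with at most $K$ segments, at most $(1+\varepsilon)M$ outliers and cost at most $V(K,M)$.*

The outliers of this solution can be taken to be the samples farthest from their centers. All proofs are in the appendix.

#### Slack in the number of segments

To keep $M$ exact we use a convex relaxation. A *path* $S$ gives each sample a center $\mu_i$ and an outlier flag $o_i\in\{0,1\}$. For a loss $\ell\ge0$, put

$$
k(S)=1+\#\{i:\mu_{i+1}\ne\mu_i\},\qquad m(S)=\sum_io_i,\qquad c(S)=\sum_i(1-o_i)\,\ell(x_i,\mu_i).
$$

With $\ell(x,\mu)=\|x-\mu\|^2$, the Lagrangian dual of (1) has the value

$$
\mathrm{DUAL}(K,M)=\sup_{\lambda,\gamma\ge0}\ \min_S\big\{c(S)+\lambda(k(S)-K)+\gamma(m(S)-M)\big\}.
$$

For a finite set of centers, consider also the following linear program over probability distributions on paths:

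$$
\min\ \mathbb E\,k(S)\quad\text{s.t.}\quad\mathbb E\,m(S)\le M,\quad\mathbb E\,c(S)\le C.\tag{2}
$$

A basic solution mixes at most three paths. We splice them using a fact about plane curves. Its existence part was used for budgeted matching by Grandoni et al. (2014). We need it in linear time.

**Lemma 5.** *Let $\phi:[0,T]\to\mathbb R^2$ be a step function with $N$ pieces, and let $\alpha\in[0,1]$. In $O(N)$ arithmetic operations one can find a set $A$, an interval or the complement of one, with $\int_A\phi=\alpha\int_0^T\phi$.*

This matches two of the three quantities. Optimality in (2) takes care of the third.

**Lemma 6.** *Suppose $M$ is an integer and (2) has value at most $K$. From an optimal basic solution one can compute, in $O(n)$ operations, a path with $k\le K+8$, $m\le M$ and $c\le C$.*

To solve (2) quickly, we perturb the loss and then minimize the Lagrangian exactly.

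**Lemma 7.** *Fix $d$. Let the centers be the integer points of $[0,W)^d$, where $W=2^{O(L)}$ is a power of two, and let the samples be among them. There is an integer loss with $\|x-\mu\|^2\le\ell(x,\mu)\le(1+\varepsilon)\|x-\mu\|^2$ such that, for any $\beta,\gamma\ge0$, a path minimizing $k+\beta c+\gamma m$ can be found in $O(nL\varepsilon^{-d})$ arithmetic operations.*

**Theorem 8.** *Let $K\ge1$ and $M\ge0$ be integers.*

*(a) For real data in any dimension, $\ \mathrm{OPT}(K+8,M)\le\mathrm{DUAL}(K,M)\le\mathrm{OPT}(K,M)$.*

*(b) For integer data and fixed $d$, a deterministic algorithm finds a solution with at most $K+8$ segments, at most $M$ outliers and cost at most $(1+\varepsilon)\mathrm{OPT}(K,M)$, in time $n\varepsilon^{-d}\,\mathrm{poly}(L)$.*

Since $\mathrm{DUAL}$ is convex, part (a) says that the optimal cost is jointly convex in the two budgets, up to a shift by eight segments.

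### 2.2 Analysis of exact budgets

An algorithm that respects both budgets and has a finite approximation factor decides whether $\mathrm{OPT}(K,M)=0$. Without outliers, one only has to count the changes of value. With outliers the question is much harder.

**Theorem 9.**

*(a) From a graph on $N$ vertices one can build, in time $O(N^2)$, a scalar instance with $n=\Theta(N^2)$, $U=O(N)$ and $K=N+4$, such that $\mathrm{OPT}(K,M)=0$ if and only if the graph has a triangle.*

*(b) Let $s\ge0$, $K=s+1$ and $M=n-2K$, where $2K$ divides $n$. A one-pass algorithm which distinguishes $\mathrm{OPT}(K,M)=0$ from $\mathrm{OPT}(K+s,M)>0$ with probability $2/3$ needs $\Omega(n/K^2)$ bits, even for $d=1$ and $U=O(n)$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the estimate of Theorem 4 cannot be computed in time polynomial in $n$, $d$, $L$ and $1/\varepsilon$.*

By (a), time $O(n^a)$ with exact budgets gives triangle detection in time $O(N^{2a})$. No near-quadratic algorithm for triangle detection is known to us, though one would exist if the matrix multiplication exponent were 2. A combinatorial algorithm with $a<3/2$ would refute the combinatorial Boolean matrix multiplication conjecture (Vassilevska Williams and Williams 2010). By (b), the slack of Theorem 8 does not permit the memory bound of Theorem 4. Part (c) is essentially the known hardness of the case $K=1$ (Kel'manov and Pyatkin 2011).

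## 3 Related Work and Conclusion

Without outliers, dynamic programming solves (1) in time $O(n^2K)$ (Bellman 1961). Guha, Koudas and Shim (2006) and Tatti (2019) give approximation schemes whose running times contain a term cubic in $K$. Acharya et al. (2015) reach linear time using $O(K)$ segments. The streaming algorithms of Guha, Koudas and Shim and the coresets of Rosman et al. (2014) have size growing with $K$.

With outliers, the scalar problem was studied under the name of *deviants* by Jagadish, Koudas and Muthukrishnan (1999), using dynamic programming. Behar and Cohen (2020) give polynomial exact algorithms for related histogram problems. The streaming method of Muthukrishnan, Shah and Vitter (2004) stores candidate outliers, so its memory grows with their number. Fearnhead and Rigaill (2019) solve the penalized scalar problem exactly, with a worst-case bound that is at least quadratic. Lemma 7 implements their recursion for a perturbed loss.

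Several of our tools are borrowed. Portals come from Arora (1998), and their pruning resembles the smooth histograms of Braverman and Ostrovsky (2007). The tree of compressions is the merge-and-reduce method (Har-Peled and Mazumdar 2004). Lemma 2 is sensitivity sampling (Langberg and Schulman 2010), which Feldman and Schulman (2012) applied to robust losses. Centers are sampled as in Inaba, Katoh and Imai (1994). Patching three Lagrangian optima follows Grandoni et al. (2014), and Lemma 5 uses the standard bisection by winding number. Using a hop count to remember a vertex, as in Theorem 9(a), is an idea of Kociumaka and Polak (2023).

We have shown that a small slack in one budget makes robust segmentation a near-linear problem, and that a slack in the outlier budget also makes its value computable in polylogarithmic memory. The guarantees concern the objective (1), and not statistical recovery of boundaries. The polylogarithmic factors in Theorem 4 are large, and we report no experiments. It remains open how far the constant 8 can be lowered, and whether Theorem 8(b) extends to high dimension.

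## A Proofs

We start with three observations. First, $F_t(P,\mu)$ vanishes at $t=0$, is affine between consecutive integers, and is constant for $t\ge R$. So $\preceq_a$ needs checking only at integers $1\le t\le R$. For such $t$, choose $\tau\le t<2\tau$. Then $D_\tau\le D_t\le2D_\tau$.

Second, $\sqrt{D_t}$ is a metric, so $D_t(x,y)\le2D_t(x,z)+2D_t(z,y)$. Summing over $P$ gives

$$
|P|\,D_t(y,\mu)\le2F_t(P,\mu)+2F_t(P,y),\qquad G_t(P)\le4|P|\,F_t(P,\mu).\tag{3}
$$

Third, if $P\preceq_aQ$ then

$$
G_t(P)\le e^a\sum_{x\in P}F_t(Q,x)=e^a\sum_{y\in Q}F_t(P,y)\le e^{2a}G_t(Q).\tag{4}
$$

### A.1 Proof of Lemma 1

Put $\eta=\varepsilon^2/8$, so that $e^{\varepsilon^2/16}\le1+\eta$. Let $m'=\lfloor(1+\varepsilon)m\rfloor$ and $T'=T_\mu(P,m')$. We may assume $T'>0$. Let $t$ be the $(m'+1)$-th largest squared distance from a point of $P$ to $\mu$. Then $0<t\le T'$ and $F_t(P,\mu)=T'+m't$. Also $F_t(Q,\mu)\le T_\mu(Q,m)+mt$. Hence

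$$
T'\le(1+\eta)T_\mu(Q,m)+\big((1+\eta)m-m'\big)t .
$$

If $m'\ge(1+\eta)m$ we are done. Otherwise $(1+\varepsilon)m-1<(1+\eta)m$, so $m<1/(\varepsilon-\eta)$. As $m'\ge m$, the last term is then at most $\eta mT'\le\varepsilon T'/7$. The claim follows from $(1+\eta)/(1-\varepsilon/7)\le1+\varepsilon$. ∎

### A.2 Proof of Lemma 2

For $x\in P$ define, with $0/0=0$,

$$
\sigma(x)=\frac2{|P|}+16\sum_\tau\frac{F_\tau(P,x)}{G_\tau(P)} .
$$

Then $\sum_{x\in P}\sigma(x)=O(L)$. By (3), for integers $1\le t\le R$,

$$
D_t(x,\mu)\le\Big(\frac2{|P|}+\frac{8F_t(P,x)}{G_t(P)}\Big)F_t(P,\mu)\le\sigma(x)F_t(P,\mu).
$$

Let $s$ be a large constant times $qL/\rho^2$. For an item $x$ of multiplicity $w$, let $p$ be $\min\{1,sw\sigma(x)\}$ rounded up to a power of two. Independently keep the item with probability $p$, giving it the integer multiplicity $w/p$.

Now $F_t(P',\mu)$ has mean $F_t(P,\mu)$, and each of its random terms is at most $1/s$ times this mean. The same holds for $|P'|$ and $|P|$. By Chernoff's bound, a relative deviation above $\rho/2$ has probability at most $2e^{-\rho^2s/12}$. Take a union bound over these at most $n^qR+1$ quantities. The number of items kept has mean $O(sL)$, and is $O(sL)$ except with probability $e^{-\Omega(s)}$. ∎

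### A.3 Proof of Lemma 3

Let $B=A'\setminus A$ and $X_t=\sum_{y\in B}F_t(A,y)$. We have $2X_\tau\le G_\tau(A')-G_\tau(A)\le\kappa G_\tau(A)$. For $\tau\le t<2\tau$, this and (3) give

$$
X_t\le2X_\tau\le\kappa G_t(A)\le4\kappa|A|\,F_t(A,\mu).
$$

Sum the first inequality of (3), with $P=A$, over $y\in B$. Since $|B|\le\kappa|A|$,

$$
F_t(B,\mu)\le2\kappa F_t(A,\mu)+2X_t/|A|\le10\kappa F_t(A,\mu).\qquad∎
$$

### A.4 Proof of Theorem 4

The algorithm makes each arriving sample a leaf, and merges the last two blocks whenever they have equal length. At the end it merges the remaining blocks from right to left. There are $n-1$ merges, the height is at most $H$, and $O(H)$ summaries are stored at any time.

Each random step below fails with probability at most $2^{-c_0L}$, given that all earlier steps succeeded. There are $n\cdot\mathrm{poly}(L/\varepsilon)=2^{O(L)}$ steps. For large $c_0$ they all succeed with probability at least $1-1/n$, and we assume so. The algorithm aborts if it exceeds its resource bounds.

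**Portals.** By induction, a portal $A$ of a block of height $h$ satisfies $\hat A\approx_{h\rho}A$, and so does every candidate. As $H\rho=\delta/8$, (4) shows that the potentials of $\hat A$ and $A$ agree within a factor $e^{\delta/4}$.

If $A\subset A'$ are consecutive kept candidates, some true potential therefore satisfies $\Phi(A')>e^{\delta/2}\Phi(A)$. Each of the $O(L)$ potentials is an integer in $[0,n^2R]$ and is monotone under inclusion. So a block has $O(L^2/\delta)$ portals.

If $A$ is discarded in favor of $A'$, their true potentials differ by a factor at most $e^{3\delta/2}\le1+2\delta$. Lemma 3 gives $A'\preceq_{20\delta}A$. By induction, every nonempty prefix or suffix $A$ of a block of height $h$ lies in a portal $A'\preceq_{20\delta h}A$ of the same kind.

Let $I$ be an interval with at least two samples, and let $J$ be the smallest block containing it. Then $I$ is a nonempty suffix of $J_1$ followed by a nonempty prefix of $J_2$. Since $20\delta H+\delta/8\le\varepsilon^2/16$,

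$$
\text{some bridge }E\supseteq I\text{ of }J\text{ has }\hat E\preceq_{\varepsilon^2/16}I.\tag{5}
$$

Moreover, every bridge satisfies $E\preceq_{\varepsilon^2/16}\hat E$.

**Options.** If $\bar\mu$ is the average of $q$ independent uniform draws from a multiset $S$, expanding the square gives

$$
\mathbb E\sum_{x\in S}\|x-\bar\mu\|^2=(1+1/q)\min_\mu\sum_{x\in S}\|x-\mu\|^2.\tag{6}
$$

By Markov's inequality applied to the excess, $\bar\mu$ is within a factor $1+2\varepsilon$ of the minimum with probability at least $1/2$.

Fix a bridge and $m\in\mathcal G$ with $m<(1-\varepsilon/2)|\hat E|$. Let $S$ be the points retained in $\min_\mu T_\mu(\hat E,m)$. All $q$ draws for a center fall in $S$ with probability at least $(\varepsilon/2)^q$, and are then uniform in $S$. Except with probability $2^{-c_0L}$, the option for $m$ thus has $c\le(1+2\varepsilon)\min_\mu T_\mu(\hat E,m)$.

If instead $m\ge(1-\varepsilon/2)|\hat E|$, the last option has cost $0$ and at most $(1+\delta)(1+\varepsilon)m$ outliers. Rounding an arbitrary integer $m$ up to $\mathcal G$, we conclude that for all $m$ and $\mu$ some option of $E$ has

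$$
m'\le(1+\varepsilon)^3m,\qquad c'\le(1+\varepsilon)^2\,T_\mu(\hat E,m).\tag{7}
$$

We regard a leaf as having the single option $(\{i\},x_i,0,0)$.

**Tables.** Step 3 is well defined. Indeed $A\cap J_1$ is empty or a prefix portal of $J_1$. Each of $B\cap J_1$ and $E\cap J_1$ is empty or a suffix portal of $J_1$, and we use the longer one. The case of $J_2$ is symmetric. For a block $J$ of height $h$, the table for $(A,B)$ has two properties.

1. Every entry $(k,m,c)$ comes from $k$ options which cover $J\setminus(A\cup B)$, and whose outlier counts and costs sum to at most $m$ and $c$.
2. Suppose a family of options covers $J\setminus(A\cup B)$, takes at most one option from each block in the subtree of $J$, and has totals $(k,m,c)$. Then some entry is coordinatewise at most $(k,e^{\delta h}m,e^{\delta h}c)$.

Both follow by induction on $h$. For the second, let $E$ be the bridge of the family's option at $J$, or empty if there is none. The options in the subtree of $J_i$ must cover $J_i\setminus(A\cup B\cup E)$, since those under the other child do not meet $J_i$. Step 3 tries this combination and rounds once.

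**The estimate.** Using the table of the root for $(\emptyset,\emptyset)$, set

$$
V(K,M)=(1+\varepsilon)\min\{c:\ (k,m,c)\text{ is an entry},\ k\le K,\ m\le(1+\varepsilon)^5M\}.
$$

Take an optimal partition in (1). By (6), its centers can be moved into $\mathcal C$ at the price of a factor $1+\varepsilon$. Replace each singleton segment by its leaf option. By (5), Lemma 1 and (7), every other segment lies in an option whose outlier count and cost are at most $(1+\varepsilon)^4$ times the original ones.

These options belong to different blocks, because two intervals with the same smallest block intersect. Property 2 and $e^{\delta H}\le1+\varepsilon$ give $V(K,M)\le(1+\varepsilon)^6\,\mathrm{OPT}(K,M)$.

Conversely, take the options behind the minimizing entry. Their centers lie in $\mathcal C$. Apply Lemma 1 to each with $P=E$ and $Q=\hat E$. This gives a cover by at most $K$ intervals, with at most $(1+\varepsilon)^6M$ outliers and true cost at most $V(K,M)$. Running the algorithm with $\varepsilon/12$ in place of $\varepsilon$ and undoing the scaling proves both inequalities.

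**Resources.** All table values are $2^{O(L)}$, so a table has $O((L/\delta)^2)$ entries. A summary therefore takes $d\cdot\mathrm{poly}(L/\varepsilon)$ words. The centers in Step 2 are drawn and evaluated one at a time, and a merge takes time $d(2/\varepsilon)^q\,\mathrm{poly}(L/\varepsilon)$.

To return solutions, discard entries with $k>K_0$. Let each entry with $k\ge1$ point to its option, if any, and to the entries it was formed from. An entry reaches $O(K_0H)$ records, and unreachable records are freed by reference counting. Finally, trim the cover to a partition. ∎

### A.5 Proof of Lemma 5

Reparametrize so that the pieces have unit length, and extend $\phi$ with period $N$. Let $f(t)=\int_0^t\phi$ and $v=f(N)$. It suffices to find $a\le b\le a+N$ at which

$$
\Psi(a,b)=f(b)-f(a)-\alpha v
$$

vanishes, and to take $A=[a,b]$ modulo $N$. The cases $v=0$ and $\alpha\in\{0,1\}$ are trivial. Otherwise choose coordinates with $v=(0,1)$. The first coordinate $g$ of $f$ is then periodic. If $g$ is constant, take $a=0$ and find $b$ by the intermediate value theorem.

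If not, choose integers $t_0<t_1<t_0+N$ such that $t_0$ minimizes $g$ and $t_1$ maximizes it. Consider the rectangle $[t_0,t_1]\times[t_1,t_0+N]$. At two opposite corners,

$$
\Psi(t_1,t_1)=(0,-\alpha),\qquad\Psi(t_0,t_0+N)=(0,1-\alpha).
$$

The sides $b=t_1$ and $a=t_0$ join these corners, and on them the first coordinate of $\Psi$ is nonnegative. On the other two sides it is nonpositive. So either $\Psi$ has a zero on the boundary, or the boundary has winding number $\pm1$ about the origin.

Halve the longer side at an integer. Either the cut contains a zero, or one half has nonzero winding number, and we continue with that half. On each boundary $\Psi$ is polygonal with integer breakpoints, so a step takes time proportional to the perimeter. The perimeters decrease geometrically, for a total of $O(N)$. On the final unit square $\Psi$ is affine and has a zero, which we find by solving a linear system. ∎

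### A.6 Proof of Lemma 6

Let the solution give positive weights $p_1,p_2,p_3$ to paths $S_1,S_2,S_3$, repeating a path if needed. Let $\bar k\le K$, $\bar m\le M$ and $\bar c\le C$ be its averages. By complementary slackness there are $\beta,\gamma\ge0$ such that all three paths minimize $\Lambda=k+\beta c+\gamma m$. The minimum is $\Lambda^*=\bar k+\beta\bar c+\gamma\bar m$.

Divide $[0,2n-1]$ into unit cells, which stand alternately for the samples and the gaps between them. A path defines a density for $(k-1,m,c)$. It equals $(0,o_i,(1-o_i)\ell(x_i,\mu_i))$ on sample $i$. On a gap it equals $(1,0,0)$ if the center changes there, and zero otherwise. A *selector* is a step function from $[0,2n-1]$ to $\{1,2,3\}$. Integrating the density of the selected path defines its *nominal* values of $k$, $m$ and $c$.

**Matching $m$ and $c$.** Apply Lemma 5 to the difference of the $(m,c)$-densities of $S_1$ and $S_2$, with $\alpha=p_1/(p_1+p_2)$. Select $S_1$ on $A$ and $S_2$ elsewhere. Combine this selector with $S_3$ in the same way, with $\alpha=p_1+p_2$. The result has at most four jumps, and its nominal $(m,c)$ equals $(\bar m,\bar c)$.

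**Bounding $k$.** Let $\Lambda_j(t)$ be the integral over $[0,t]$ of the $\Lambda$-density of $S_j$. For an integer $t$, consider the path that follows $S_j$ before $t$ and $S_{j'}$ after $t$. Splicing adds at most one change of center, so its value is at most $\Lambda^*+\Lambda_j(t)-\Lambda_{j'}(t)+1$. Its value is also at least $\Lambda^*$. Hence

$$
|\Lambda_j(t)-\Lambda_{j'}(t)|\le1
$$

for integer $t$, and by linearity for all $t$. The nominal $\Lambda$ of a selector telescopes to $\Lambda^*$ plus one such difference per jump. It is thus at most $\Lambda^*+4$. Since $m$ and $c$ are matched, the nominal $k$ is at most $\bar k+4$.

**Rounding.** At most four sample cells are shared between paths. Minimize their cost over fractional assignments of each such cell to the paths present in it, subject to the remaining integer outlier budget. Each variable occurs in one assignment constraint and at most once in the budget constraint, with coefficient $1$. The matrix is totally unimodular, so there is an integral optimum. Using it gives a path with $m\le M$ and $c\le C$.

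This step does not increase the number of jumps, and it leaves the gap cells, hence the nominal $k$, unchanged. At a gap whose closed cell contains no jump, the actual and nominal changes of center agree. At most four gaps contain a jump, and each adds at most one. So $k\le K+8$. ∎

### A.7 Proof of Lemma 7

Arrange the centers in the $2^d$-ary tree of dyadic cubes. Call a cube *flat for $x$* if the largest value of $\|x-\mu\|^2$ over its centers is at most $1+\varepsilon$ times the smallest. Singletons and subcubes of flat cubes are flat. Let $\ell(x,\mu)$ be the largest value over the maximal flat cube containing $\mu$.

A cube of side $s$ that is not flat lies within distance $O(s/\varepsilon)$ of $x$. So there are $O(L\varepsilon^{-d})$ such cubes. They form a rooted subtree, and the maximal flat cubes are among their children.

Let $Z_i(\mu)$ be the least value of $k+\beta c+\gamma m$ on the first $i$ samples with $\mu_i=\mu$. Then $Z_0\equiv1$ and

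$$
Z_i(\mu)=\min\Big\{Z_{i-1}(\mu),\ 1+\min_\nu Z_{i-1}(\nu)\Big\}+\min\{\beta\,\ell(x_i,\mu),\gamma\}.
$$

A step applies a map of the form $z\mapsto\min\{z+a,b\}$, with $b=\infty$ allowed, first to the whole cube and then to each maximal flat cube. Such maps are closed under composition and commute with minima.

At each node we store the minimum over its cube and one map that is pending for its descendants. When we descend from a node, we create its children if necessary and pass the map to them. On returning we recompute its minimum. A step visits only the non-flat cubes and their children, so it takes $O(L\varepsilon^{-d})$ operations.

To recover a path, store with each minimum a center attaining it and the start of its last segment. Store with each pending constant $b$ the start it corresponds to, which is valid for every center of that cube. Record the root's center and start after each step, and backtrack. ∎

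### A.8 Proof of Theorem 8

**(a)** The right inequality is weak duality. For the left one, restrict the centers to the means of nonempty subsets of the samples. This finite set leaves $\mathrm{DUAL}$ unchanged. By linear programming duality, some distribution on paths has $\mathbb Ek\le K$, $\mathbb Em\le M$ and $\mathbb Ec=\mathrm{DUAL}(K,M)$. Apply Lemma 6 with $C=\mathrm{DUAL}(K,M)$.

**(b)** Multiply the samples by the integer $s=\lceil\sqrt{nd/\varepsilon}\,\rceil$. In an optimal solution, a segment with positive cost retains two distinct points, so it costs at least $s^2/2$. Rounding its mean to an integer point adds at most $nd/4$. A segment with zero cost can be centered at a sample. With the loss of Lemma 7, some path therefore has $k\le K$, $m\le M$ and integer cost at most $(1+\varepsilon)^2\,\mathrm{OPT}(K,M)$, in the scaled units.

We use the following consequence of the ellipsoid method (Grötschel, Lovász and Schrijver 1988, Ch. 6). Suppose a feasible and bounded linear program has $O(L)$-bit coefficients and a constant number of constraints besides nonnegativity, and its dual has a separation oracle. Then an optimal basic solution can be found with $\mathrm{poly}(L)$ time and oracle calls, on queries of $\mathrm{poly}(L)$ bits.

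Program (2) is feasible for every $C\ge0$, since each sample can be its own center. Its dual constraints are $\beta,\gamma\ge0$ and $z\le k(S)+\beta c(S)+\gamma m(S)$ for all $S$. Lemma 7 separates them.

By binary search, find the least integer $C\ge0$ for which (2) has value at most $K$. Then $C\le(1+\varepsilon)^2\,\mathrm{OPT}(K,M)$. Lemma 6 gives the required path, and its squared error is at most its $\ell$-cost. All numbers have $\mathrm{poly}(L)$ bits. Replace $\varepsilon$ by $\varepsilon/3$. ∎

### A.9 Proof of Theorem 9

In (a) and (b) we write sequences of symbols, encoded as distinct integers. A *run* is an interval that starts and ends with the same symbol, and it *keeps* the copies of that symbol inside it. Then $\mathrm{OPT}(K,M)=0$ exactly when at most $K$ disjoint runs keep at least $n-M$ samples.

**(a)** Let $A$ be the adjacency matrix of a simple graph on $\{1,\dots,N\}$. Put $b=20N$ and $p=25N$. There are *vertex symbols* $(i,v)$ for layers $i=1,\dots,4$ and vertices $v$. A *filler* is a block of $p+1$ copies of a symbol used nowhere else. The sequence has five zones.

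- **Zone 0.** For $v=1,\dots,N$, write a filler and then $b-v$ copies of $(1,v)$.
- **Zone $i\in\{1,2,3\}$.** For $w=1,\dots,N$, do two things. First, for each $u$, write copies of $(i,u)$ until this zone contains $b+w+A_{uw}$ of them. This number is nondecreasing in $w$. Then write $b-w$ copies of $(i+1,w)$.
- **Zone 4.** For $v=1,\dots,N$, write a filler and then $b-N+v$ copies of $(4,v)$.

The length is $n=\Theta(N^2)$. Set

$$
K=N+4,\qquad \Pi=8b-4p+3=60N+3,\qquad M=n-\Pi-pK\ge0 .
$$

The *profit* of a family of disjoint runs is the number of samples kept, minus $p$ times the number of runs. We claim that the profit is at most $\Pi$, and we identify the case of equality.

The runs of one filler have total profit at most $1$, with equality only for a single run that keeps the whole filler. A vertex symbol has at most $b+N+1<p$ copies in any zone. So its run has negative profit unless it *crosses* from zone $i-1$ into zone $i$, where $i$ is its layer. There is at most one crossing run per layer, and its profit is at most $2b+N+1-p=16N+1$. With at most three crossing runs, the total profit is at most $3(16N+1)+2N<\Pi$.

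Suppose there are four crossing runs, with symbols $(i,v_i)$.

- In zone 0, the first keeps at most $b-v_1$ samples, and only $v_1$ fillers precede it.
- In zone $i\in\{1,2,3\}$, run $i+1$ starts in the block of $(i+1,v_{i+1})$, and run $i$ ends earlier. Together they keep at most $(b+v_{i+1}+A_{v_iv_{i+1}})+(b-v_{i+1})$ samples there.
- In zone 4, the last keeps at most $b-N+v_4$ samples, and only $N-v_4$ fillers follow it.

The profit is therefore at most

$$
8b-4p+A_{v_1v_2}+A_{v_2v_3}+A_{v_3v_4}\le\Pi .
$$

Equality requires that $v_1v_2v_3v_4$ is a walk, that each available filler is one full run, and that there are no further runs. The number of runs is then $v_1+4+(N-v_4)$. Every walk with three edges yields such a family.

Now suppose $k\le K$ runs keep at least $n-M=\Pi+pK$ samples. Their profit is at least $\Pi+p(K-k)$. So it equals $\Pi$ and $k=K$, which forces $v_1=v_4$. The walk is then a triangle. Conversely, a triangle gives $K$ runs with profit $\Pi$, and these keep $n-M$ samples.

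**(b)** Let $N=n/(2K)$. Deciding whether two subsets of $\{1,\dots,N\}$, held by two players, intersect needs $\Omega(N)$ bits of randomized communication (Kalyanasundaram and Schnitger 1992).

The players write a sequence in $K$ rounds. In round $r$, each player in turn writes $N$ symbols. The $j$-th is $(r,j)$ if $j$ belongs to that player's set, and otherwise a symbol used nowhere else. If the sets intersect, one run per round keeps two samples, so $\mathrm{OPT}(K,n-2K)=0$. If they are disjoint, all symbols differ, and $K+s=2K-1$ runs keep fewer than $2K$ samples.

The players simulate the algorithm by passing its memory $2K-1$ times. The memory is therefore $\Omega(N/K)=\Omega(n/K^2)$ bits.

**(c)** Represent each vertex of an $N$-vertex graph by its edge-incidence vector, padded with private coordinates so that it has exactly $N$ ones. The squared distance between two vertices is $2N-2$ if they are adjacent, and $2N$ otherwise. A set of $r$ vertices spanning $e$ edges thus has squared error $(r-1)N-2e/r$ about its mean.

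Take $K=1$, $M=N-r$ and $\varepsilon=N^{-3}$. Then $\lfloor(1+\varepsilon)M\rfloor=M$, and $V(1,M)$ differs from $\mathrm{OPT}(1,M)$ by less than $1/N$. It determines the largest possible $e$, and so decides whether the graph has a clique of size $r$. ∎
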